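# Iterative Refinement for Linear Programs with Well-Conditioned Bases: A Tight Quadratic Bound for Deterministic Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorem for LP iterative refinement assumes a solver that meets an absolute tolerance on data of any magnitude, which no fixed-precision solver can do. We prove convergence for a solver that has tolerance $\epsilon$ only on normalized data. Consider a primal and dual feasible LP with $n$ variables and normalized right-hand side and objective, and let $\chi$ bound a condition number of its constraint matrix. If $\epsilon\le 1/(216n\chi^6)$, our algorithm reduces the residuals to $\rho^L$, where $\rho=36n\chi^5\epsilon$, with at most $L+11L^2$ solver calls. For each fixed LP the number of calls is $L+O(1)$. All calls use the original matrix, and each requires only a constant number of exact matrix-vector products.

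We also show that the quadratic term cannot be avoided in a bound that depends on $L$ alone. For every $L$ and every sufficiently large working precision, any deterministic method needs $\Omega(L^2)$ exact products on some real LP that satisfies our hypotheses, even if all computation with the rounded matrix is free.

## 1 Introduction

Iterative refinement computes accurate solutions of a linear program (LP) from inaccurate solutions of related LPs. The method of Gleixner, Steffy, and Wolter (2015) shifts the current solution to the origin, magnifies the residuals, and passes the result to a floating-point solver. The constraint matrix never changes, and exact arithmetic is needed only for residuals and updates. Their convergence result (Theorem 3.1 and Corollary 3.6) says that $L$ calls with tolerance $\epsilon$ give violations of order $\epsilon^L$, as for linear systems (Wilkinson 1963).

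That result requires the solver to keep its absolute tolerance although the magnified bounds and costs grow like $\epsilon^{-L}$. The authors point out that floating-point solvers cannot be expected to do so. We determine what can be guaranteed without this requirement.

Our first result, Theorem 3.5, needs a solver that is accurate only for right-hand sides and objectives of norm at most one. Its tolerance must be polynomially small in the dimension $n$ and in a condition number $\chi$ of the constraint matrix. Such a solver needs to see only $O(\log(n\chi))$ bits of each coefficient. For primal and dual feasible LPs, we gain $L$ levels of accuracy with at most
$$L+11\min\{L,L_0\}^2$$
calls, where $L_0$ depends on the LP but not on $L$. Thus linear convergence is retained on every fixed LP, and $O(L^2)$ calls suffice however close to degeneracy the LP is.

Our second result, Theorem 4.1, shows that $L^2$ is the right order. It applies to every deterministic method that knows the rounded matrix and accesses the true, real matrix through matrix-vector products. The dimension and the working precision of the hard instances are large in terms of $L$. In this model, refining an LP is quadratically more expensive than refining a linear system.

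Section 2 fixes notation and reviews related results. Section 3 presents the algorithm, Section 4 the lower bound, and Section 5 some open questions. The longer proofs are collected in Appendix A.

## 2 Previous work

Let $A\in\mathbb R^{m\times n}$ have rank $m$. We write $\mathrm{LP}(b,c)$ for
$$\min\{c^{\mathsf T}x\mid Ax=b,\ x\ge0\}.\tag{1}$$
Lower bounds $x\ge\ell$ are brought into this form by a shift. We call $b$ *feasible* if (1) has a feasible point, and $c$ *feasible* if $c-A^{\mathsf T}y\ge0$ for some $y$. Unless stated otherwise, $\|\cdot\|$ is the maximum norm or its induced matrix norm. A pair $x,y$ is a *$\tau$-solution* if
$$\|Ax-b\|\le\tau,\qquad x\ge-\tau\mathbb 1,\qquad c-A^{\mathsf T}y\ge-\tau\mathbb 1,\qquad |x^{\mathsf T}(c-A^{\mathsf T}y)|\le\tau .$$
These are the termination conditions of Gleixner et al. (2015). Our condition number is
$$\chi(A)=\max_{\mathcal B}\ \max\big\{\|A\|,\ \|A_{\mathcal B}^{-1}\|,\ 1+\|A^{\mathsf T}A_{\mathcal B}^{-\mathsf T}\|\big\},$$
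where $\mathcal B$ ranges over all bases. It is at least $2$ and does not involve $b$ or $c$.

### 2.1 Iterative refinement and limited-precision oracles

Gleixner and Steffy (2020) showed that polynomially many calls to a limited-precision oracle give an exact rational solution. Their oracle also has absolute tolerances. Eifler et al. (2023) and Casablanca et al. (2026) obtain such an oracle by raising the working precision as needed. We keep the precision fixed.

Graven and Nannicini (2026) showed that the solutions of the standard refinement LPs can grow exponentially with the number of rounds. This obstructs the use of solvers whose cost is polynomial in the solution size. Every LP solved by our algorithm has an optimal solution of norm at most $\chi(A)$. Their examples have very large $\chi(A)$, so the two results do not conflict.

### 2.2 Proximity and variable fixing

Our algorithm uses proximity bounds in the tradition of Hoffman (1952), together with the nested scaling and variable fixing of Tardos (1986). The closest results are those of Dadush et al. (2020) and Cole et al. (2023). The former solve (1) exactly with $O(nm)$ approximate solves of accuracy inverse polynomial in $n$ and the circuit imbalance of $A$. They use exact projections and eliminations between calls. The latter give a first-order method whose iteration count is polynomial in the dimensions, in the norm of $A$, and in an integer circuit imbalance, and is cubic in $\log(1/\tau)$. Our bound has no dimension factor in the number of calls, and we solve no linear system exactly.

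### 2.3 Lower bounds

Adversaries that commit to a matrix gradually go back to Nemirovski and Yudin (1983). For linear systems, the number of matrix-vector products is linear in $\log(1/\tau)$; see Dereziński et al. (2026). Our hard instances come from least squares problems with widely separated weights, the setting of Vavasis and Ye (1996). We convert them into LPs by repeated folding. This device is known in several forms (Zadeh 1973, Ben-Tal and Nemirovski 2001, Yarotsky 2017, Beach et al. 2020), and we claim no novelty for it.

## 3 Iterative refinement with bounded data

Throughout this section, $b$ and $c$ are feasible and scaled so that $\|b\|,\|c\|\le1$. A number $\chi\ge\chi(A)$ is given.

### 3.1 The basic algorithm

**Assumption 3.1.** *For all feasible $\bar b,\bar c$ with $\|\bar b\|,\|\bar c\|\le1$, the solver returns $\bar x,\bar y$ with*
$$\|A\bar x-\bar b\|\le\epsilon,\qquad \|\min\{\bar x,\ \bar c-A^{\mathsf T}\bar y\}\|\le\epsilon,\qquad\|\bar x\|\le1/\epsilon ,$$
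*where the minimum is componentwise.*

Section 3.3 discusses this assumption. We put
$$\eta=2\chi\epsilon,\qquad\rho=18n\chi^4\eta=36n\chi^5\epsilon,\qquad\text{and require}\quad 6\chi\rho\le1 .\tag{2}$$

A *triple* $(x,y,z)$ consists of vectors with $x,z\ge0$ and $x^{\mathsf T}z=0$. Its *primal* and *dual residuals* for $\mathrm{LP}(\bar b,\bar c)$ are $\|\bar b-Ax\|$ and $\|\bar c-A^{\mathsf T}y-z\|$.

Suppose that $\bar b,\bar c$ are feasible, $\|\bar b\|\le\alpha$, and $\|\bar c\|\le\beta$. The routine $\mathrm{Solve}(\bar b,\bar c,\alpha,\beta)$ calls the solver on $\bar b/\alpha,\bar c/\beta$. For each index it sets the smaller of the primal value and the reduced cost to zero, and replaces the other by its positive part. This changes no entry by more than $\epsilon$. After undoing the scaling, it returns a triple with residuals at most $\eta\alpha$ and $\eta\beta$ and with $\|x\|\le\alpha/\epsilon$.

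We rely on the following proximity statements. They are of a standard type (compare Tardos 1986, Dadush et al. 2020).

**Lemma 3.2.** *Let $(x,y,z)$ be a triple.*

1. *If $\bar b$ is feasible, then $\mathrm{LP}(\bar b,z)$ has an optimal solution $x'$ with $\|x'-x\|\le\chi\|\bar b-Ax\|$.*
2. *If $\bar c$ is feasible, then $\mathrm{LP}(Ax,\bar c)$ has an optimal dual slack $z'$ with $\|z'-z\|\le\chi\|\bar c-A^{\mathsf T}y-z\|$.*
3. *Let $(x',y',z')$ be a triple with $\|Ax-Ax'\|\le\alpha$ and $\|A^{\mathsf T}(y-y')+z-z'\|\le\beta$. Then for each $i$, $x_i\le\chi\alpha$ or $z'_i\le\chi\beta$.*

*Proof.* See Appendix A.1. □

To keep the data bounded, we freeze the parts $x^F$ and $z^F$ of $x$ and $z$ that exceed a multiple of the current residual, and we refine only the remainder. This is the step of Gleixner et al. (2015) with clipped bounds and costs. It can fail.

**Example 3.3.** For $\min\{-10^{-30}x_2\mid x_1+x_2=1,\ x\ge0\}$, the triple $x=(1,0)$, $y=0$, $z=0$ has residuals at most $10^{-30}$. The optimum $(0,1)$ is at distance one, so no correction of the size of the residuals comes near it.

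Algorithm 1 therefore checks each step and calls a safe procedure after a failure. We write $v^+$ for the positive part of $v$, and $\operatorname{zero}_S(v)$ for $v$ with the entries in $S$ set to zero.

**Algorithm 1: Refinement to level $L$**

1. Set $(x,y,z)\leftarrow0$ and $k\leftarrow0$.
2. While $k<L$:
   - Set $x^F\leftarrow(x-2\chi\rho^k\mathbb 1)^+$ and $z^F\leftarrow(z-2\chi\rho^k\mathbb 1)^+$.
   - Compute $(\hat x,\hat y,\hat z)\leftarrow\mathrm{Solve}(b-Ax^F,\ c-A^{\mathsf T}y-z^F,\ 3\chi^2\rho^k,\ 3\chi^2\rho^k)$.
   - Set $x\leftarrow x^F+\operatorname{zero}_{\operatorname{supp}z^F}(\hat x)$, $y\leftarrow y+\hat y$, and $z\leftarrow z^F+\operatorname{zero}_{\operatorname{supp}x^F}(\hat z)$.
   - If both residuals are at most $\rho^{k+1}$, set $k\leftarrow k+1$. Otherwise set $k\leftarrow2k+2$ and $(x,y,z)\leftarrow\mathrm{Restart}(k)$.
3. Return $(x,y,z)$.

The safe procedure gains one primal level at a time. For each primal level it runs through all dual levels.

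**Algorithm 2: $\mathrm{Restart}(K)$**

1. Set $(x,y,z)\leftarrow0$.
2. For $j=0,\dots,K-1$:
   - Set $x^F\leftarrow(x-2\chi\rho^j\mathbb 1)^+$.
   - Compute $(\hat x,\hat y,\hat z)\leftarrow\mathrm{Sweep}(b-Ax^F,\ 3\chi^2\rho^j,\ 2K)$.
   - Set $x\leftarrow x^F+\hat x$, $y\leftarrow\hat y$, and $z\leftarrow\operatorname{zero}_{\operatorname{supp}x^F}(\hat z)$.
3. Return $(x,y,z)$.

**Algorithm 3: $\mathrm{Sweep}(\bar b,\alpha,K)$**

1. Set $(x,y,z)\leftarrow0$, $N\leftarrow\emptyset$, and $b'\leftarrow\bar b$.
2. For $k=0,\dots,K-1$:
   - Set $N'\leftarrow\{i\notin N\mid z_i>4\chi\rho^k\}$. If $N'\ne\emptyset$, set $b'\leftarrow Ax$.
   - Set $z^F_i\leftarrow z_i-5\chi^2\rho^k$ on $N$, $z_i^F\leftarrow z_i-2\chi\rho^k$ on $N'$, and $z_i^F\leftarrow0$ elsewhere.
   - Compute $(\hat x,\hat y,\hat z)\leftarrow\mathrm{Solve}(b',\ c-A^{\mathsf T}y-z^F,\ 2\alpha,\ 6\chi^2\rho^k)$.
   - Set $N\leftarrow N\cup N'$, $x\leftarrow\operatorname{zero}_N(\hat x)$, $y\leftarrow y+\hat y$, and $z\leftarrow z^F+\hat z$.
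3. Return $(x,y,z)$.

The right-hand side $b'$ changes only when a new variable is fixed. Primal errors therefore accumulate at most $n$ times, regardless of the length of the sweep.

### 3.2 Convergence

**Lemma 3.4.** *Suppose that Assumption 3.1 and (2) hold, and let $K\ge1$.*

1. *If $\bar b$ is feasible and $\|\bar b\|\le\alpha$, then $\mathrm{Sweep}(\bar b,\alpha,K)$ returns a triple with residuals at most $6n\chi^2\eta\alpha$ and $\rho^K$ for $\mathrm{LP}(\bar b,c)$, and with $\|x\|\le2\alpha/\epsilon$.*
2. *$\mathrm{Restart}(K)$ makes $2K^2$ solver calls. It returns a triple with both residuals at most $\rho^K$ for $\mathrm{LP}(b,c)$, and with $\|x\|\le6\chi^2\epsilon^{-1}\sum_{j<K}\rho^j$.*

*Proof.* See Appendix A.2. □

For $S\subseteq\{1,\dots,n\}$, consider the distance from $b$ to the cone $\{Ax\mid x\ge0,\ \operatorname{supp}x\subseteq S\}$ and the distance from $c$ to the cone $\{A^{\mathsf T}y+z\mid z\ge0,\ z_S=0\}$. Let $\delta$ be the smallest positive number among these distances, or $\infty$ if there is none. Let $L_0$ be the least integer $k\ge0$ with $\rho^k<\delta$. The algorithm does not need to know $L_0$.

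**Theorem 3.5.** *Let $\mathrm{LP}(b,c)$ be primal and dual feasible with $\|b\|,\|c\|\le1$, and let $\chi\ge\chi(A)$. Suppose that Assumption 3.1 holds with $\epsilon\le1/(216n\chi^6)$, and put $\rho=36n\chi^5\epsilon$. For every $L\ge1$, Algorithm 1 makes at most*
$$L+11\min\{L,L_0\}^2$$
*solver calls and returns $x,y$ with*

1. $x\ge0$ *and* $\|Ax-b\|\le\rho^L$,
2. $c-A^{\mathsf T}y\ge-\rho^L\mathbb 1$, *and*
3. $|x^{\mathsf T}(c-A^{\mathsf T}y)|\le7n\chi^2\epsilon^{-1}\rho^L$.

*The exact computation per call consists of $O(1)$ products with $A$ or $A^{\mathsf T}$ and $O(n)$ further operations.*

*Proof.* See Appendix A.3. □

If $\epsilon\le(36n\chi^5)^{-2}$, then $\rho\le\sqrt\epsilon$. For $0<\tau<1$, a $\tau$-solution is then reached at level $L=\lceil2\log\tau/\log\epsilon\rceil+3$.

### 3.3 Arithmetic precision

Assumption 3.5 of Gleixner et al. (2015) asks for a residual below one for every right-hand side, from a solver that receives rounded data. This already fails for $A=(1)$, since two large right-hand sides that differ by two can round to the same number. Assumption 3.1 does not have this defect.

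**Proposition 3.6.** *Let $\epsilon\le1/\chi$. There is a solver satisfying Assumption 3.1 that knows only $\epsilon$, $\chi$, and approximations of $A,\bar b,\bar c$ with entrywise error at most $\epsilon/(4n^2\chi)$.*

*Proof.* See Appendix A.4. □

Our assumption also follows from the usual forms of solver guarantee. Suppose that a solver satisfies the assumption of Gleixner et al. and returns basic solutions. After its input is magnified, it satisfies ours for any positive $\epsilon\le1/\chi$.

Alternatively, suppose that a solver guarantees violations at most $\epsilon'$ and duality gap at most $\sigma$ on normalized data, with primal values and reduced costs bounded by $R$. Each complementarity product is then at most $\sigma+nR\epsilon'$. So Assumption 3.1 holds with $\epsilon=\max\{\epsilon',\sqrt{\sigma+nR\epsilon'}\}$, provided that $R\le1/\epsilon$.

## 4 A matching lower bound

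### 4.1 The model

A *method* is given $b$, $c$, and the matrix $\bar A$ obtained by rounding each entry of $A$ to the nearest binary floating-point number with a $t$-bit significand. It may compute with these data without restriction. In particular, it may solve any LP with matrix $\bar A$ exactly. Its only further access to $A$ is through exact products $Av$ and $A^{\mathsf T}w$ for adaptively chosen real vectors. We count these products.

**Theorem 4.1.** *For every integer $p\ge2$ there are constants $C$ and $t_0$ such that the following holds for all integers $t\ge t_0$, with $u=2^{-t}$. There are an integer matrix $\bar A$ with $n=200p^4t$ columns and entries bounded by $C$, and vectors $b,c$ of norm at most one, with the following property.*

*Let $\mathcal A$ be the set of real matrices $A$ of full row rank that round to $\bar A$, satisfy $\chi(A)\le Ct^2$, and make (1) primal and dual feasible. Every deterministic method that returns a $u^{50p}$-solution for all $A\in\mathcal A$ uses at least $p(p-1)-1$ products for some $A\in\mathcal A$.*

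**Corollary 4.2.** *For $t$ sufficiently large in terms of $p$, the optimal worst-case number of products for deterministic methods on this family is $\Theta(p^2)$. Algorithm 1 attains this order.*

*Proof.* By Proposition 3.6, knowledge of $\bar A$ gives a solver with $\epsilon=O(t^4u)$, and then $\rho=O(t^{15}u)$. The constants here depend on $p$. For large $t$, Theorem 3.5 applies, and $L=50p+2$ gives a $u^{50p}$-solution. □

Consequently, no deterministic scheme with a bounded number of products per solver call has a guarantee of $o(L^2)$ calls in terms of $L$ alone. This remains true if the hypothesis on $\epsilon$ is strengthened to $\epsilon\le(n\chi)^{-a}$ for any constant $a$.

### 4.2 A weighted least squares problem

For the rest of Section 4 and in its proofs, norms and distances are Euclidean unless marked otherwise. We write $f\lesssim g$ if $f\le C'g$ for a constant $C'$ depending only on $p$, and $f\asymp g$ if also $g\lesssim f$. We always take $u$ sufficiently small in terms of $p$.

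Let $r=2p^2$. Split vectors in $\mathbb R^{2pr}$ into $p$ blocks $x_1,\dots,x_p$ of length $2r$, and split the columns of $M\in\mathbb R^{pr\times2pr}$ in the same way. The symbols $x_{\ge i}$ and $M_{\le i}$ denote groups of blocks.

Consider block upper triangular matrices with blocks of size $r\times2r$. Fix a generic integer matrix $T_0$ of this shape: it has no zero column, its diagonal blocks have rank $r$, and every maximal minor that is not identically zero on this shape is nonzero at $T_0$. Multiply $T_0$ from the left by a nonsingular integer matrix to obtain a matrix $M_0$ without zero entries. Put
$$\mathcal M=\{M\mid\|M-M_0\|\le u/4,\ \ \operatorname{rank}M_{\le i}\le ir\text{ for }i=1,\dots,p\}.$$
For small $u$ these ranks equal $ir$. Every $M\in\mathcal M$ is therefore a nonsingular matrix times a block upper triangular one. It follows that all $M\in\mathcal M$ have the same bases, and that their nonzero maximal minors have modulus $\asymp1$.

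For $M\in\mathcal M$ and $0\le i\le p$, define
$$K_i=\{x\in\ker M\mid x_{>i}=0\},\qquad F_i=\operatorname{range}M_{\le i},\qquad G_i=F_i^\perp .$$
Then $\dim K_i=\dim F_i=ir$. The maps $e\mapsto(e_{\ge i},Me)$ and $M_{\le i}$ have the same ranks as at $M_0$, so their nonzero singular values are $\asymp1$. In particular,
$$\operatorname{dist}(e,K_{i-1})\asymp\|(e_{\ge i},Me)\|,\qquad\operatorname{dist}(y,G_i)\asymp\|(M^{\mathsf T}y)_{\le i}\| .\tag{3}$$

Let $\Omega$ be the diagonal matrix with weight $\omega_i=u^{8(p-i)}$ on block $i$. We study
$$\min\{\tfrac12x^{\mathsf T}\Omega x\mid Mx=b_0\}.\tag{4}$$
Its solution is $x^*=Hb_0$, where $H=\Omega^{-1}M^{\mathsf T}(M\Omega^{-1}M^{\mathsf T})^{-1}$. Its multiplier $y^*$ satisfies $M^{\mathsf T}y^*=\Omega x^*$.

For every positive diagonal $\Omega$, the matrix $H$ is a convex combination of the basis inverses $M_{\mathcal B}^{-1}$, padded with zero rows (Ben-Tal and Teboulle 1990). Hence $\|H\|\lesssim1$. We fix $b_0\ne0$, depending only on $p$, so small that $\|b_0\|\le1$ and $\|x^*\|\le1/2$ on $\mathcal M$.

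### 4.3 The adversary

Let $V$ and $W$ be the spans of the vectors that a method has multiplied by $M$ and by $M^{\mathsf T}$. Two matrices *agree on* $(V,W)$ if they give the same products on these spaces. We measure what remains unknown at block $i$ by
$$P_i=\operatorname{dist}(x^*,V+K_{i-1}),\qquad Q_i=\operatorname{dist}(y^*,W+G_i),$$
and we define the envelope
$$R_i=\max_{1\le l\le p}\ \min\{1,\omega_l/\omega_i\}\cdot\max\{P_l,\ Q_l/\omega_l\}.$$
The sequences $P_i$ and $R_i$ are nonincreasing in $i$, while $Q_i$ and $\omega_iR_i$ are nondecreasing. The envelope limits how much any later change of the matrix can matter.

**Lemma 4.3.** *If $M,M'\in\mathcal M$ agree on $(V,W)$, then $P_i(M')\lesssim R_i(M)$ and $Q_i(M')\lesssim\omega_iR_i(M)$ for all $i$.*

*Proof.* See Appendix A.5. □

For subspaces $E'\subseteq E$ and $U$, project an orthonormal basis of $E\cap E'^\perp$ onto $(U+E')^\perp$. Let $\operatorname{vol}(E/E';U)\in[0,1]$ be the volume of the resulting parallelepiped, and omit $E'$ when it is zero. By Gram–Schmidt orthogonalization, this quantity is multiplicative along chains of subspaces. Also $\operatorname{vol}(E;U)=\operatorname{vol}(U;E)$, since both equal the volume spanned by orthonormal bases of $E$ and $U$ together.

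The adversary keeps primal and dual progress in step, and it lets each product cost only a factor of order $u$ in volume.

**Lemma 4.4.** *For every deterministic procedure that uses fewer than $p^2$ products, there is an $M\in\mathcal M$ with the following properties. Let $q$ be the number of products used on $M$, and let $V_s,W_s,P_i(s),Q_i(s)$ refer to the first $s$ of them. Then*
$$u^3\omega_iP_i(s)\le Q_i(s)\le u^{-3}\omega_iP_i(s)\qquad(1\le i\le p,\ 0\le s\le q)\tag{5}$$
*and*
$$\operatorname{vol}(K_p;V_q)\operatorname{vol}(G_1;W_q)\gtrsim u^q.\tag{6}$$

*Proof.* See Appendix A.6. □

Because the weights are widely separated, (5) forces a gap between neighboring blocks, either in $P$ or in $Q$. Progress across such a gap consumes volume, and the losses at different blocks multiply. This gives the quadratic count.

**Lemma 4.5.** *In the setting of Lemma 4.4, if some $x\in V_q$ satisfies $\|x-x^*\|\le u^{21p+1}$, then $q\ge p(p-1)$.*

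*Proof.* See Appendix A.7. □

### 4.4 Passing to a linear program

Let $J=25pt$ and $\tau=4^{-J}=u^{50p}$. For each coordinate $j=1,\dots,2pr$, introduce variables $\xi^+_{jk},\xi^-_{jk}\ge0$ for $k=1,\dots,J$. The *core* of $\xi$ is the vector $x$ with coordinates $\xi^+_{j1}-\xi^-_{j1}$. The LP is
$$\begin{aligned}\min\ &\sum_{j,k}\Omega_{jj}\,2^{-k}(\xi^+_{jk}+\xi^-_{jk})\\ \text{s.t. }&Mx=b_0,\\ &\xi^+_{j,k+1}-\xi^-_{j,k+1}=\xi^+_{jk}+\xi^-_{jk}-2^{-k}\qquad(1\le k<J).\end{aligned}\tag{7}$$
After substituting for $x$, it has the form (1) with $n=200p^4t$. Its data satisfy $\|b\|_\infty,\|c\|_\infty\le1$ and do not depend on $M$. Denote its matrix by $A(M)$.

**Lemma 4.6.** *For every $M\in\mathcal M$, the following hold.*

1. *$A(M)$ has full row rank, (7) is primal and dual feasible, and $\chi(A(M))\lesssim t^2$.*
2. *The core $x$ of every $\tau$-solution of (7) satisfies $\|x-x^*\|\le u^{21p+1}$.*

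*Proof.* See Appendix A.8. □

*Proof of Theorem 4.1.* Take $\bar A=A(M_0)$. For large $t$, the entries of $M_0$ are representable nonzero integers. Each is at distance at least $u$ from every other floating-point number. Thus $A(M)$ rounds to $\bar A$, and $A(M)\in\mathcal A$ for all $M\in\mathcal M$.

A product with $A(M)$ or its transpose can be computed from one product with $M$ or its transpose. Suppose that a correct method always uses at most $p(p-1)-2$ products. Append one product of $M$ with the core of its output, and apply Lemma 4.4. The core lies in $V_q$ with $q<p(p-1)$. Lemmas 4.5 and 4.6 now contradict each other. □

## 5 Conclusion

Iterative refinement for primal and dual feasible LPs can be proved to converge with a solver of fixed precision, provided that this precision is adequate for the constraint matrix. The rate is eventually linear on every such LP. In the worst case, $L$ levels of accuracy cost $\Theta(L^2)$ exact products for deterministic methods.

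Our results are theoretical, and we have not optimized the constants or the powers of $\chi$. Since $\chi$ involves all bases, it can be very large, and a version that involves only the bases encountered would be valuable. We also do not know whether the lower bound extends to randomized methods or to working precisions of only $O(\log L)$ bits.

# Appendix

## A Proofs

### A.1 Lemma 3.2

Say that $v$ *conforms* to $g$ if each $v_i$ is zero or has the sign of $g_i$.

For point 1, let $x^\circ$ be optimal for $\mathrm{LP}(\bar b,z)$, and put $g=x^\circ-x$. The solutions of $Av=\bar b-Ax$ that conform to $g$ form a pointed polyhedron. Its vertices are basic solutions and so have norm at most $\chi\|\bar b-Ax\|$. Write $g=v+h$, where $v$ is a convex combination of vertices and $h$ is in the recession cone. Both $x+v$ and $x+h$ lie componentwise between $x$ and $x^\circ$, so they are nonnegative. Since $z^{\mathsf T}h=z^{\mathsf T}(x+h)\ge0$, the point $x'=x+v=x^\circ-h$ is optimal.

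For point 2, put $d=\bar c-A^{\mathsf T}y-z$. The dual of $\mathrm{LP}(Ax,\bar c)$ minimizes $x^{\mathsf T}z'$ over nonnegative $z'\in z+d+\operatorname{range}A^{\mathsf T}$. Take an optimum $z^\circ$, and consider the vectors in $d+\operatorname{range}A^{\mathsf T}$ that conform to $z^\circ-z$. Each vertex of this polyhedron vanishes on a basis $\mathcal B$. It therefore equals $d-A^{\mathsf T}A_{\mathcal B}^{-\mathsf T}d_{\mathcal B}$ and has norm at most $\chi\|d\|$. Decompose $z^\circ-z=v+h$ as before. Then $x^{\mathsf T}h=x^{\mathsf T}(z+h)\ge0$, so $z+v$ is optimal.

For point 3, consider $\mathrm{LP}(Ax',A^{\mathsf T}y+z)$. By point 1 it has an optimal solution within $\chi\alpha$ of $x$. By point 2 it has an optimal dual slack within $\chi\beta$ of $z'$. These two vectors are complementary. □

### A.2 Lemma 3.4

*Point 1.* Put $e=3\chi^2\eta\alpha$, and note that $ne\le\alpha$. We show that the following hold at the start of round $k$.

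- (a) $(x,y,z)$ is a triple with dual residual at most $\beta:=\rho^k$.
- (b) $z_i\ge\chi\rho^{k-1}$ for $i\in N$.
- (c) $b'=Ax^\circ$ for some $x^\circ\ge0$ that vanishes on $N$, and $\|b'-\bar b\|\le|N|e$.
- (d) If $k\ge1$, then $\|Ax-b'\|\le e$.

They hold for $k=0$. If $N'\ne\emptyset$, then $k\ge1$ and $x$ vanishes on $N\cup N'$. By (d), resetting $b'$ then establishes (c) for $N\cup N'$ with $x^\circ=x$. In either case $b'$ is feasible and $\|b'\|\le2\alpha$.

By (b) and $1/\rho\ge6\chi$, we have $z_i^F\ge\chi\beta$ on $N$. The same bound holds on $N'$ by definition. This gives (b) for the next round.

Put $\bar z=z-z^F$ and $\bar c=c-A^{\mathsf T}y-z^F$. Then $\|\bar c-\bar z\|\le\beta$ and $\|\bar c\|\le6\chi^2\beta$. By Lemma 3.2(2), $c$ has a nonnegative slack $z'\ge z-\chi\beta\mathbb 1$. Since $z'\ge z^F$, the vector $\bar c$ is feasible. The call to Solve is therefore valid, and the new dual residual is at most $6\chi^2\eta\beta\le\rho\beta$. The new $x$ and $z$ are complementary, which proves (a).

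For (d), we apply Lemma 3.2(3) to $(\hat x,\hat y,\hat z)$ and a comparison triple with right-hand side $b'$.

- If $N'\ne\emptyset$, compare with $(x,0,\bar z)$. The costs differ by at most $(1+\rho)\beta<2\beta$, and $\bar z_i\ge2\chi\beta$ on $N\cup N'$.
- If $N'=\emptyset$, compare with $(x^\circ,0,\tilde z)$, where $\tilde z$ equals $\bar z$ on $N$ and is zero elsewhere. The costs differ by at most $(4\chi+1+\rho)\beta<5\chi\beta$, and $\tilde z_i=5\chi^2\beta$ on $N$.

In both cases $\hat x_i\le2\chi\eta\alpha$ on $N\cup N'$. After these entries are set to zero, the residual with respect to $b'$ is at most $2\eta\alpha+2\chi^2\eta\alpha\le e$. This proves (d).

At the end, (c) and (d) give $\|Ax-\bar b\|\le(n+1)e\le6n\chi^2\eta\alpha$. The bound on $\|x\|$ comes from the last call to Solve.

*Point 2.* Suppose that round $j$ starts with a triple of primal residual at most $\rho^j$, as it does for $j=0$. Then
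$$\|b-Ax^F\|\le\rho^j+2\chi^2\rho^j\le3\chi^2\rho^j .$$
By Lemma 3.2(1), some feasible point $x'$ of (1) satisfies $x'\ge x^F$, so $b-Ax^F$ is feasible. By point 1, the round ends with a triple of primal residual at most $18n\chi^4\eta\rho^j=\rho^{j+1}$. The norm of $x$ grows by at most $6\chi^2\rho^j/\epsilon$.

Let $\beta_j$ be the dual residual at the start of round $j$. Since $x^F=0$ in round $0$, we have $\beta_1\le\rho^{2K}$. For $j\ge1$, apply Lemma 3.2(3) to $(x-x^F,y,z)$ and $(\hat x,\hat y,\hat z)$. Their right-hand sides differ by less than $2\rho^j$, while $(x-x^F)_i=2\chi\rho^j$ on $\operatorname{supp}x^F$. Hence $\hat z_i\le\chi(\beta_j+\rho^{2K})$ on this set, and
$$\beta_{j+1}\le\rho^{2K}+\chi(\beta_j+\rho^{2K}).$$
By induction, $\beta_K\le(3\chi)^{K-1}\rho^{2K}\le\rho^K$. □

### A.3 Theorem 3.5

Suppose that an iteration starts with both residuals at most $\alpha=\rho^k$. Points 1 and 2 of Lemma 3.2 show, as in A.2, that the data passed to Solve are feasible. Their norms are at most $3\chi^2\alpha$. The updated vectors form a triple because $x^F$ and $z^F$ have disjoint supports.

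The acceptance test and Lemma 3.4 therefore preserve the residual bound $\rho^k$. They also preserve
$$\|x\|\le6\chi^2\epsilon^{-1}\sum_{j<k}\rho^j\le7\chi^2/\epsilon .$$
Points 1 to 3 follow, using $x^{\mathsf T}(c-A^{\mathsf T}y)=x^{\mathsf T}(c-A^{\mathsf T}y-z)$.

We next show that the test is passed whenever $\alpha<\delta$. Let $S=\operatorname{supp}x$. Both distances associated with $S$ are at most $\alpha$, so both are zero. Apply Lemma 3.2(1) to $x$ with the cost that is zero on $S$ and one elsewhere. This gives a feasible $x'$ supported in $S$ with $\|x'-x\|\le\chi\alpha$.

Since $c$ has a nonnegative slack that vanishes on $S$, the point $x$ is optimal for $\mathrm{LP}(Ax,c)$. Lemma 3.2(2) thus gives $z'=c-A^{\mathsf T}y'\ge0$ with $z'_S=0$ and $\|z'-z\|\le\chi\alpha$.

The triple $(x'-x^F,\ y'-y,\ z'-z^F)$ solves the subproblem exactly. Its primal entries on $\operatorname{supp}x^F$ and its slacks on $\operatorname{supp}z^F$ are at least $\chi\alpha$. The computed triple has residuals at most $e=3\chi^2\eta\alpha<\alpha$. Lemma 3.2(3), applied in both directions, shows that every entry of $\hat x$ or $\hat z$ that the update sets to zero is at most $\chi e$. The new residuals are at most $(1+\chi^2)e\le\rho\alpha$, as claimed.

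Finally, put $\Lambda=\min\{L,L_0\}$. There are at most $L$ iterations, and a failure at level $k$ requires $k+1\le\Lambda$. The arguments of successive calls to Restart at least double and never exceed $2\Lambda$. Together they use at most $2\cdot\frac43(2\Lambda)^2\le11\Lambda^2$ solver calls. The count of exact operations can be read off the algorithms. □

### A.4 Proposition 3.6

An optimal basic pair lies in the box $\|x\|\le\chi$, $\|y\|\le n\chi$. On this box, replacing the data by their approximations changes $Ax-\bar b$ and $\bar c-A^{\mathsf T}y$ by at most
$$(1+n^2\chi)\,\epsilon/(4n^2\chi)\le\epsilon/2 .$$
Hence some pair in the box satisfies the first two conditions of Assumption 3.1 for the approximate data with tolerance $\epsilon/2$. Every such pair satisfies all three conditions for the true data. The solver returns one of them. □

### A.5 Lemma 4.3

Put $Z=M'-M$, so that $\|Z\|\le1$, $ZV=0$, and $Z^{\mathsf T}W=0$. Primed objects refer to $M'$ and unprimed ones to $M$.

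Write $x^*=v+k+e$ with $v\in V$, $k\in K_{l-1}$, and $\|e\|=P_l$. Then $M'x^*-b_0=M'k+Ze$, and $M'k\in F'_{l-1}$. The orthogonal component of $M'x^*-b_0$ in $F'_l\cap G'_{l-1}$ therefore has norm at most $P_l$. It has a preimage under $M'$ that is supported on blocks $\le l$ and has norm $\lesssim P_l$. Summing these preimages and using the monotonicity of $P$, we obtain a vector $a$ with
$$M'(x^*-a)=b_0,\qquad\|a_l\|\lesssim P_l\quad\text{for all }l .$$

For $k\in K'_l$, the vector $Mk=-Zk$ is orthogonal to $W+G_l$. Hence $|k^{\mathsf T}\Omega x^*|=|(Mk)^{\mathsf T}y^*|\le\|k\|Q_l$. The component of $\Omega x^*$ in $K'_l\cap(K'_{l-1})^\perp$ thus has norm at most $Q_l$. It lies in the range of the adjoint of $e\mapsto(e_{\ge l},M'e)$. Modulo $\operatorname{range}M'^{\mathsf T}$, it therefore equals a vector of norm $\lesssim Q_l$ supported on blocks $\ge l$. Summing and using the monotonicity of $Q$, we obtain $d$ with
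$$\Omega x^*-d\in\operatorname{range}M'^{\mathsf T},\qquad\|d_l\|\lesssim Q_l\quad\text{for all }l .$$

Let $h=x^*(M')-x^*$ and $\Pi=I-H'M'$. We have $h+a\in\ker M'$ and $\Omega h+d\in\operatorname{range}M'^{\mathsf T}$, so
$$h=-(I-\Pi)a-\Pi\Omega^{-1}d .$$
Since $\|\Pi\|\lesssim1$ and $\Omega\Pi$ is symmetric, the blocks of $\Pi$ satisfy $\|\Pi_{il}\|\lesssim\min\{1,\omega_l/\omega_i\}$. Consequently $\|h_i\|\lesssim R_i$.

Now use (3) for both matrices, together with their agreement on $(V,W)$. This gives
$$P_i(M')\lesssim P_i+\|h_{\ge i}\|\lesssim R_i,\qquad Q_i(M')\lesssim Q_i+\|(\Omega h)_{\le i}\|\lesssim\omega_iR_i .\qquad\square$$

### A.6 Lemma 4.4

The adversary starts with $M=M_0$ and modifies it in fewer than $4p^3$ moves. Throughout, $V$ and $W$ are the spans of the queries answered so far, and $\dim V+\dim W<p^2$.

**Moves.** A pair of unit vectors $(g,f)$ is *admissible* if, for some $i$,
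$$g\perp W+G_i\qquad\text{and}\qquad f\perp V+K_{i-1}.$$
A move replaces $M$ by $M(\theta)=M+\theta gf^{\mathsf T}$, where $0\le\theta\le\theta_0:=u/(16p^3)$. This preserves all earlier answers.

It also preserves the rank conditions. For $l\ge i$, the columns of $M(\theta)_{\le l}$ remain in $F_l$. For $l<i$, the matrix $M(\theta)$ still annihilates $K_l$. The total displacement is at most $u/4$, so all matrices considered lie in $\mathcal M$.

**Choosing the step length.** Define two vector functions of the matrix:

- $\psi_i^P$ is the component of $(x^*_{\ge i},b_0)$ orthogonal to $\{(v_{\ge i},Mv)\mid v\in V\}$;
- $\psi_i^Q$ is the component of $(\Omega x^*)_{\le i}$ orthogonal to $\{(M^{\mathsf T}w)_{\le i}\mid w\in W\}$.

By (3), $\|\psi_i^P\|\asymp P_i$ and $\|\psi_i^Q\|\asymp Q_i$. The two subspaces do not change in later moves.

Consider a list consisting of these functions, for all $i$ and for the current and all earlier pairs $(V,W)$, and possibly one affine function of $\theta$. We claim that a single $\theta\in[0,\theta_0]$ satisfies
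$$\|\psi(\theta)\|\gtrsim\max\{\|\psi(0)\|,\ u\|\psi'(0)\|\}\tag{8}$$
for every $\psi$ in the list.

By the Cauchy–Binet formula,
$$\Delta(M):=\det(M\Omega^{-1}M^{\mathsf T})=\sum_{\mathcal B}\det(M_{\mathcal B})^2/\det\Omega_{\mathcal B\mathcal B},$$
where the sum runs over the common bases of $\mathcal M$. Hence $\lambda(\theta)=\Delta(M(\theta))/\Delta(M_0)$ satisfies $\lambda\asymp1$ and $|\lambda'(0)|\lesssim1$. It therefore suffices to prove (8) for $\varphi=\lambda\psi$, which is a vector polynomial of degree at most $D=2pr+1$.

For each $\varphi$, take its scalar components in the directions of $\varphi(0)$ and $\varphi'(0)$. This gives $\nu\lesssim1$ scalar polynomials. Fix $\nu D+1$ equally spaced points spanning $[0,\theta_0]$. By Lagrange interpolation, each of these polynomials $\pi$ satisfies $|\pi(\theta)|\gtrsim\max\{|\pi(0)|,\theta_0|\pi'(0)|\}$ at all but at most $D$ of the points. One point is thus good for all of them, which proves the claim.

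Every move uses such a $\theta$. Since the number of moves depends only on $p$, a lower bound on any $P_i(s)$ or $Q_i(s)$ survives all later moves up to a constant factor.

Differentiating the optimality conditions of (4) at $\theta=0$ gives
$$M\dot x=-g\,(f^{\mathsf T}x^*),\qquad\Omega\dot x-M^{\mathsf T}\dot y=f\,(g^{\mathsf T}y^*).\tag{9}$$

**Move I at block $i$ achieves $Q_i^{\rm new}\gtrsim u\omega_iP_i$.** Assume $P_i>0$; otherwise no move is needed. Choose a unit vector $f\perp V+K_{i-1}$ with $f^{\mathsf T}x^*=P_i$. In the $r$-dimensional space $F_i\cap G_{i-1}$, choose a unit vector $g$ that is orthogonal to $W$ and $y^*$, and for which $h=Hg$ satisfies $h_i\perp\{(M^{\mathsf T}w)_i\mid w\in W\}$. These are fewer than $r$ linear conditions. The pair is admissible, and (9) gives $\dot x=-P_ih$.

The system $Mx=g$ has a solution of norm $\lesssim1$ supported on blocks $\le i$. Hence $h^{\mathsf T}\Omega h\lesssim\omega_i$ and $\|h_{>i}\|\lesssim u^4$. Since $g\perp F_{i-1}$, we also have $1=g^{\mathsf T}Mh\lesssim\|h_{\ge i}\|$. Thus $\|h_i\|\gtrsim1$. By the choice of $g$,
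$$\|(\psi_i^Q)'(0)\|\ge\omega_iP_i\|h_i\|\gtrsim\omega_iP_i,$$
and (8) gives the assertion.

**Move II at block $i$ achieves $P_i^{\rm new}\gtrsim uQ_i/\omega_i$.** Assume $Q_i>0$. Choose a unit vector $g\perp W+G_i$ with $g^{\mathsf T}y^*=Q_i$. In the $r$-dimensional space $K_i\cap K_{i-1}^\perp$, choose a unit vector $f$ that is orthogonal to $V$ and $x^*$, and for which $h=(I-HM)\Omega^{-1}f$ satisfies $h_i\perp\{v_i\mid v\in V\}$. Again there are fewer than $r$ conditions. Now (9) gives $\dot x=Q_ih$.

We have $f,h\in\ker M$ and $\Omega h-f\perp\ker M$. Hence $E:=h^{\mathsf T}\Omega h=f^{\mathsf T}h$ and $f^{\mathsf T}\Omega h=1$. The Cauchy–Schwarz inequality gives $E\ge1/(f^{\mathsf T}\Omega f)\ge1/\omega_i$. It follows that
$$\|h_{>i}\|^2\le u^8E/\omega_i\le u^8E^2 .$$
On the other hand, $E=f^{\mathsf T}h\le\operatorname{dist}(h,K_{i-1})\lesssim\|h_{\ge i}\|$ by (3). Thus $\|h_i\|\gtrsim E\ge1/\omega_i$. Therefore $\|(\psi_i^P)'(0)\|\ge Q_i\|h_i\|\gtrsim Q_i/\omega_i$, and (8) applies.

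**Balancing.** At the start and after each answer, the adversary makes three passes: Move I at all blocks, then Move II at all blocks, then Move I at all blocks. Let $R_i$ and $S_l=\max\{P_l,Q_l/\omega_l\}$ be the values before these passes. Fix $i$, and let $l$ attain the maximum that defines $R_i$.

- If $l\le i$, then after the first pass $Q_i\ge Q_l\gtrsim u\omega_lS_l=u\omega_iR_i$. The second pass gives $P_i\gtrsim u^2R_i$.
- If $l\ge i$, then after the second pass $P_i\ge P_l\gtrsim uS_l=uR_i$. The third pass gives $Q_i\gtrsim u^2\omega_iR_i$.

These lower bounds persist for the final matrix, and Lemma 4.3 supplies upper bounds. If the passes follow answer $s$, the final matrix satisfies
$$u^2R_i\lesssim P_i(s)\lesssim R_i,\qquad u^2\omega_iR_i\lesssim Q_i(s)\lesssim\omega_iR_i .$$
For small $u$, this proves (5).

**Answering a query.** A query in the span of earlier queries of the same kind is answered directly. Any other query may be replaced by its normalized component orthogonal to that span. The adversary makes one move before answering it.

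For a unit query $v\perp V$, take $f=v$ and a unit vector $g\in F_1$ orthogonal to $W+MV$. This pair is admissible with $i=1$. Include the function $g^{\mathsf T}M(\theta)v$, whose slope is one, in (8). After the move,
$$\operatorname{dist}(Mv,MV)\gtrsim u .$$

For a unit query $w\perp W$, take $g=w$ and a unit vector $f=M^{\mathsf T}a$ with $a\in F_1$, such that $f\perp V$ and $f_1\perp M_1^{\mathsf T}W$. This pair is admissible with $i=p$, and $\|f_1\|\gtrsim1$ because $a\in F_1$. Include the function $f_1^{\mathsf T}M_1(\theta)^{\mathsf T}w$, whose slope is $\|f_1\|^2$, in (8). After the move,
$$\operatorname{dist}(M_1^{\mathsf T}w,M_1^{\mathsf T}W)\gtrsim u .$$

Both bounds involve only answers, so they hold for the final matrix. For that matrix they imply $\operatorname{dist}(v,V+K_p)\gtrsim u$ and $\operatorname{dist}(w,W+G_1)\gtrsim u$. Multiplying over all queries gives $\operatorname{vol}(V_q;K_p)\operatorname{vol}(W_q;G_1)\gtrsim u^q$, which is (6). The number of moves is at most $(q+1)(3p+1)<4p^3$. □

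### A.7 Lemma 4.5

For $1\le i<p$, put
$$a_i(s)=\operatorname{vol}(K_i/K_{i-1};V_s),\qquad d_i(s)=\operatorname{vol}(G_i/G_{i+1};W_s).$$
These numbers start at one and are nonincreasing in $s$. By (6) and multiplicativity,
$$\prod_{i=1}^{p-1}a_i(q)\,d_i(q)\gtrsim u^q .\tag{10}$$

Fix $i$. We claim that
$$s<s'\ \text{ and }\ P_i(s')\le u^{15}P_i(s)\quad\Longrightarrow\quad a_i(s')d_i(s')\le4u\,a_i(s)d_i(s).\tag{11}$$

First note that $P_l(0)\gtrsim\|b_0\|\gtrsim1$ for all $l$, by (3). Each product leaves either $P_l$ or $Q_l$ unchanged, so (5) gives
$$P_l(s+1)\ge u^6P_l(s).\tag{12}$$
In particular, all $P_l(s)$ and $Q_l(s)$ are positive.

By (5) and monotonicity in the block index, $u^3\omega_iP_i\le Q_{i+1}\le u^{-11}\omega_iP_i$ at all times. The hypothesis of (11) therefore also gives $Q_{i+1}(s')\le uQ_{i+1}(s)$. Moreover,
$$\frac{P_{i+1}(s)}{P_i(s)}\cdot\frac{Q_i(s)}{Q_{i+1}(s)}\le u^{-6}\frac{\omega_i}{\omega_{i+1}}=u^2,$$
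so one of the two factors is at most $u$.

Suppose that $P_{i+1}(s)\le uP_i(s)$. Write $x^*=v+k+e$ with $v\in V_s$, $k\in K_i$, and $\|e\|=P_{i+1}(s)$. Then
$$\operatorname{dist}(k,V_s+K_{i-1})\ge(1-u)P_i(s),\qquad\operatorname{dist}(k,V_{s'}+K_{i-1})\le2uP_i(s).$$
The two squared distances define positive definite quadratic forms on $K_i/K_{i-1}$, with determinants $a_i(s)^2$ and $a_i(s')^2$. The second form is dominated by the first. All its eigenvalues relative to the first are thus at most one, and $k$ shows that the smallest is at most $(4u)^2$. Hence $a_i(s')\le4u\,a_i(s)$.

Suppose instead that $Q_i(s)\le uQ_{i+1}(s)$. Write $y^*=w+g+e$ with $w\in W_s$, $g\in G_i$, and $\|e\|=Q_i(s)$. Then
$$\operatorname{dist}(g,W_s+G_{i+1})\ge(1-u)Q_{i+1}(s),\qquad\operatorname{dist}(g,W_{s'}+G_{i+1})\le2uQ_{i+1}(s).$$
The same argument gives $d_i(s')\le4u\,d_i(s)$. This proves (11).

Divide time into consecutive intervals, each ending as soon as $P_i$ has fallen to at most $u^{15}$ times its value at the start of the interval. By (12), it is then still at least $u^{21}$ times that value. The hypothesis of the lemma gives $P_i(q)\le u^{21p+1}\le u^{21p}P_i(0)$. So there are at least $p$ complete intervals, and (11) yields $a_i(q)d_i(q)\le(4u)^p$.

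With (10), we obtain $u^q\lesssim u^{p(p-1)}$. For small $u$ this forces $q\ge p(p-1)$. □

### A.8 Lemma 4.6

Write $A=A(M)$ and $\chi=\chi(A)$. We call the pair $\xi^\pm_{jk}$ a *stage*, with *input* $\xi^+_{jk}-\xi^-_{jk}$ and *output* $\xi^+_{jk}+\xi^-_{jk}$. The stages with the same $j$ form a *chain*.

*Point 1.* Every right-hand side is feasible: solve for the core, and then choose the stages in order. In particular, $A$ has full row rank. The objective is nonnegative and hence feasible. Solving the equations with $\xi^-=0$, without sign constraints, gives a right inverse $A^R$ with entries $\lesssim1$.

We next show that the nonzero entries of a support-minimal vector $\xi\in\ker A$ have ratios $\lesssim1$. Every kernel vector whose support lies in that of $\xi$ is a multiple of $\xi$.

Suppose that some stage has both variables, its input, and its output nonzero. Replace its variables by plus and minus half the input, and set the later stages of the chain to zero. This gives a kernel vector that is supported in $\operatorname{supp}\xi$ and is not a multiple of $\xi$, a contradiction. Hence each nonzero stage is of one of two kinds:

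- it has one nonzero variable, whose modulus equals that of its input and of its output; or
- one of input and output is zero, and both variables have half the modulus of the other.

Suppose that some stage has zero input and nonzero output, and take the last such stage in its chain. The part of the chain starting there is a kernel vector and so equals $\xi$. Its nonzero entries differ in modulus by a factor of at most two.

Otherwise, each nonzero entry of chain $j$ has the modulus of the $j$-th core coordinate, or half of it. The core is then support-minimal in $\ker M$, because a kernel vector of smaller support would lift by rescaling the chains. Ratios of its entries are ratios of nonzero maximal minors of $M$, so they are $\lesssim1$.

It follows that every tableau $A_{\mathcal B}^{-1}A$ has entries $\lesssim1$. Since $A_{\mathcal B}^{-1}=(A_{\mathcal B}^{-1}A)A^R$ and $\|A\|_\infty\lesssim1$, we get $\chi\lesssim n^2\lesssim t^2$.

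*Point 2.* Let $\phi(a)$ be the minimum cost of a chain with weight one and first input $a$. This function is convex. By backward induction, the minimum cost of the stages after stage $k$ is Lipschitz in their input, with constant $\sum_{l=k+1}^J2^{-l}<2^{-k}$. It is therefore optimal to make one variable zero at each stage.

With $a_0=a$ and $a_k=|a_{k-1}|-2^{-k}$, telescoping the squares gives
$$\phi(a)=\sum_{k=1}^J2^{-k}|a_{k-1}|=\tfrac12a^2-\tfrac12a_J^2+\tfrac12\sum_{k=1}^J4^{-k}.$$
If $|a|\le1$, then $|a_k|\le2^{-k}$ and so $a_J^2\le\tau$. Let $\Phi(x)$ be the minimum total cost for a given core $x$. It is convex, and on the cube $[-1,1]^{2pr}$ it equals $\frac12x^{\mathsf T}\Omega x$ plus a constant, up to an error $\lesssim\tau$.

Let $\xi,y$ be a $\tau$-solution with core $x$. Let $\xi^\circ$ be an optimal basic solution, so that $\|\xi^\circ\|_\infty\le\chi$. Lemma 3.2(1), with zero cost, provides two nonnegative vectors:

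- applied to the positive part of $\xi$, a feasible $\xi'$ with $\|\xi'-\xi\|_\infty\le2\chi^2\tau$;
- applied to $\xi^\circ$, a vector $\xi''$ with $A\xi''=A\xi$ and $\|\xi''-\xi^\circ\|_\infty\le\chi\tau$.

Then
$$c^{\mathsf T}(\xi-\xi'')=(c-A^{\mathsf T}y)^{\mathsf T}(\xi-\xi'')\le\tau+2n\chi\tau,$$
and hence $c^{\mathsf T}\xi'\le c^{\mathsf T}\xi^\circ+4n\chi^2\tau$. The core $x'$ of $\xi'$ thus satisfies $Mx'=b_0$ and $\Phi(x')\le\Phi(x^*)+4n\chi^2\tau$. By convexity, the same holds for every $\tilde x$ on the segment from $x^*$ to $x'$. If $\tilde x$ lies in the cube, then
$$\omega_1\|\tilde x-x^*\|^2\le\tilde x^{\mathsf T}\Omega\tilde x-x^{*\mathsf T}\Omega x^*\lesssim n\chi^2\tau\lesssim t^5\tau .$$
Thus $\|\tilde x-x^*\|^2\lesssim t^5u^{42p+8}$. Since $\|x^*\|\le1/2$, the segment cannot reach the boundary of the cube, and the estimate applies to $x'$ itself.

Finally, $\|x-x'\|\lesssim t^4\tau$. For large $t$ we conclude that $\|x-x^*\|\le u^{21p+1}$. □
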